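# Sharp Conditions for Strong Consistency of Local Polynomial Regression with Student Kernels in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cui and Wei gave moment and bandwidth conditions under which the Nadaraya-Watson estimate, with a kernel of possibly unbounded support, is strongly consistent almost everywhere for every design. We determine how far their theorems extend to the local polynomial estimate of degree $\ell\ge1$ with the kernel $(1+\|u\|^2)^{-\alpha/2}$, $\alpha>\max(d,2\ell)$. Let $d\ge3$, and let the bandwidth be regularly varying, with $h\to0$ and $nh^d/(\log n)^{1+\varepsilon}\to\infty$ for some $\varepsilon>0$. Then the estimate is strongly consistent almost everywhere for all distributions with $E|Y|^p<\infty$ if and only if $p\ge2$ and $\liminf nh^{\alpha-2}>0$. Sufficiency, and the necessity of $p\ge 2$, hold in every dimension and without regular variation.

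**Keywords:** Local Polynomial Estimate; Student Kernel; Bandwidth; Strong Pointwise Consistency; Counterexample

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^d\times R$. Let $\mu$ be the law of $X$, and let $m(x)=E(Y|X=x)$. The local polynomial estimate of degree $\ell$ is $m_n(x)=\hat q(x)$, where $\hat q$ minimizes

$$\sum_{i=1}^n (Y_i-q(X_i))^2K((X_i-x)/h) \tag{1.1}$$

over polynomials $q$ of degree at most $\ell$. If there are several minimizers, any one may be used. The case $\ell=0$ is the Nadaraya-Watson estimate. Our results concern $\ell\ge1$ and the Student kernel

$$K(u)=(1+\|u\|^2)^{-\alpha/2},\qquad \alpha>\max(d,2\ell), \tag{1.2}$$

where $\|\cdot\|$ is the Euclidean norm. The bandwidth always satisfies

$$h=h(n)\to0. \tag{1.3}$$

We ask when

$$m_n(x)\to m(x)\quad\text{a.s. for $\mu$-almost all }x. \tag{1.4}$$

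For $\ell=0$ and arbitrary $\mu$, Devroye ([1]) proved (1.4) for bounded $Y$. Zhao and Fang ([2]) allowed unbounded $Y$, and Greblicki, Krzyżak and Pawlak ([3]) allowed kernels of unbounded support. Cui and Wei ([4]) allowed both. For a class of kernels containing (1.2), they obtained (1.4) if, for some $p>1$,

$$E|Y|^p<\infty,\qquad nh^d/(n^{1/p}\log n)\to\infty, \tag{1.5}$$

or if, for some $t,\lambda>0$,

$$E\exp(t|Y|^\lambda)<\infty,\qquad nh^d/(\log n)^{1+1/\lambda}\to\infty. \tag{1.6}$$

They also mention the boundary effects of this estimate. The usual remedy is to take $\ell\ge1$; see Fan ([5]) and Hastie and Loader ([6]). For $\ell\ge1$, however, the published consistency results known to us either restrict the design or alter the estimate. Dony, Einmahl and Mason ([7]) assume a regular design density, and Bickel and Li ([8]) assume a density on a manifold. For universal consistency in integrated error, Stone ([9]) trims the local linear weights and Kohler ([10]) constrains the coefficients. Seifert and Gasser ([11]) studied the instability caused by sparse designs and its reduction by ridging.

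We keep both the arbitrary design and the unaltered estimate. The resulting bandwidth condition involves the tail exponent of the kernel, which plays no part in (1.5) or (1.6).

**Theorem 1.1** Let $d,\ell\ge1$, and assume (1.2), (1.3) and $EY^2<\infty$. If

$$nh^d/(\log n)^{1+\varepsilon}\to\infty\quad\text{for some }\varepsilon>0 \tag{1.7}$$

and

$$\liminf_{n\to\infty} nh^{\alpha-2}>0, \tag{1.8}$$

then (1.4) holds.

Two examples show that (1.8) and the moment exponent cannot be improved. We call $h$ regularly varying if $h(\lfloor tn\rfloor)/h(n)\to t^{-\gamma}$ for some $\gamma$ and all $t>0$.

**Theorem 1.2** Let $d\ge3$ and $\ell\ge1$, and assume (1.2) and (1.3). If $h$ is regularly varying and (1.8) fails, then there are a compactly supported $\mu$ and a bounded continuous $m$ such that, with $Y=m(X)$,

$$\limsup_{n\to\infty}|m_n(x)|=\infty\quad\text{a.s. for $\mu$-almost all }x. \tag{1.9}$$

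**Theorem 1.3** Let $d,\ell\ge1$, and assume (1.2) and (1.3). There is a distribution with $X$ bounded, $Y=m(X)$ and $E|Y|^p<\infty$ for all $0<p<2$, for which (1.9) holds.

**Corollary 1.4** Let $d\ge3$ and $\ell\ge1$, and assume (1.2) and (1.3).

(i) Let $p\ge1$, and let $h$ be regularly varying and satisfy (1.7). Then (1.4) holds for all distributions with $E|Y|^p<\infty$ if and only if $p\ge2$ and (1.8) holds.

(ii) For given $p>1$, (1.5) implies (1.4) for all distributions and bandwidths if and only if $p\ge2$ and $\alpha\le 2+dp/(p-1)$.

(iii) For given $t,\lambda>0$, (1.6) implies (1.4) for all distributions and bandwidths if and only if $\alpha\le d+2$.

The exponent in (1.8) has a simple meaning. Through the tail of $K$, distant observations act as a ridge penalty of size $nh^\alpha$ on the slope, while one observation at distance $h$ contributes $h^2$. When the penalty is the smaller of the two, a few rare observations can steer the fit. The divergence in Theorem 1.2 is therefore a sampling effect: the population fit converges for every $\alpha$ in (1.2), by Lemma 2.4. We do not claim that (1.8) is necessary when $d\le2$.

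## 2. Proof of the Theorems

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,\ell,\alpha$ unless stated otherwise. We write $a\asymp b$ for $cb\le a\le Cb$, and $\mathrm{Av}$ for an average with respect to Lebesgue measure. Symmetric matrices are ordered as quadratic forms, and "a.e." refers to $\mu$. In Lemmas 2.1-2.5 we assume $EY^2<\infty$.

Put $K_{z,h}(y)=K((y-z)/h)$. Since $1+\|a+b\|^2\le2(1+\|a\|^2)(1+\|b\|^2)$,

$$K_{z,h}(y)\ge 2^{-\alpha/2}K_{z,h}(x)K_{x,h}(y). \tag{2.1}$$

Choose monomials $v=(v_1,\dots,v_D)^T$ of degree at most $\ell$ that form a basis of the polynomials of degree at most $\ell$ restricted to the support of $\mu$. Let $\mathcal P$ be their span. Let $\|\cdot\|_{z,h}$ be the norm of $L^2(K_{z,h}\mu)$, which is finite on $\mathcal P$ because $\alpha>2\ell$. Let $\Pi_{z,h}$ be the orthogonal projection onto $\mathcal P$ in this space. The population fit is $q_{z,h}=\Pi_{z,h}m$.

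For $k\ge0$, let $\mathcal D_k$ be the partition of $R^d$ into dyadic cubes of side $r_k=2^{-k}$, and let $Q_k(x)\in\mathcal D_k$ contain $x$. For $Q\in\mathcal D_k$ with center $z_Q$, the subscript $Q$ in $K_Q$, $\|\cdot\|_Q$ and $q_Q$ stands for $(z_Q,r_k)$. Put

$$T_Q=Q\times[r_k,2r_k],\qquad T_Q^*=3Q\times[r_k/2,4r_k],$$

$$G_Q=\int K_Qvv^Td\mu,\quad e_Q=G_Q^{-1/2}v,\quad \psi_Q=\|e_Q\|^2,\quad \kappa_k(x)=\psi_{Q_k(x)}(x).$$

For $(z,h)\in T_Q^*$ we have $K_{z,h}\asymp K_Q$, so

$$cI\le\int K_{z,h}e_Qe_Q^Td\mu\le CI. \tag{2.2}$$

Schwarz's inequality and the identity $\int K_Q\psi_Qd\mu=D$ give

$$q(y)^2\le\psi_Q(y)\|q\|_Q^2\quad(q\in\mathcal P),\qquad \int_Q\kappa_kd\mu\le C. \tag{2.3}$$

Finally, let $\varphi_h(u)=c_0h^{-d}K(u/h)$, with $c_0$ chosen to make $\varphi_h$ a probability density.

**Lemma 2.1** For $0<h'<h$ there is a probability measure $\nu_{h',h}$ with $\varphi_h=\varphi_{h'}*\nu_{h',h}$. If $h'\le h/2$, then $\nu_{h',h}(du)\ge ch^{-d}du$ on $\{\|u\|\le\sqrt d\,h\}$.

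**Proof.** The function $\varphi_1$ is the density of $\sqrt\tau Z$, where $Z$ is standard normal and $1/\tau$ is an independent $\chi^2_{\alpha-d}$ variable. Reciprocal gamma laws are self-decomposable (Halgreen, [12]). That is, for $b=h'/h$, the variable $\tau$ has the law of $b^2\tau+\tau_b$ for some independent $\tau_b\ge0$. Let $\nu_{h',h}$ be the law of $h\sqrt{\tau_b}Z$.

If $b\le1/2$, then $P(\tau_b>1)\ge P(2<\tau\le4)$. Also $P(\tau_b>C)\le P(\tau>C)$. Hence $P(1<\tau_b\le C)\ge c$ for a suitable $C$, which gives the lower bound. ∎

**Lemma 2.2** If $\sigma$ is a vector-valued Radon measure with $\int K_Qd|\sigma|<\infty$, then

$$\sup_{(z,h)\in T_Q}\Big\|\int K_{z,h}d\sigma\Big\|^2\le C\,\mathrm{Av}_{T_Q^*}\Big\|\int K_{z,h}d\sigma\Big\|^2. \tag{2.4}$$

Consequently, for $N>0$ and any vector function $\phi$ for which the right side below is finite,

$$E\sup_{n\ge N}\sup_{T_Q}\Big\|\frac1n\sum_{i=1}^nK_{z,h}(X_i)\phi(X_i,Y_i)-EK_{z,h}(X)\phi(X,Y)\Big\|^2\le\frac CN\,EK_Q(X)^2\|\phi(X,Y)\|^2. \tag{2.5}$$

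**Proof.** By translation and scaling we may take $Q$ to be the unit cube. Differentiation under the integral shows that each coordinate of $u(z,h)=\int(h^2+\|y-z\|^2)^{-\alpha/2}\sigma(dy)$ solves

$$\Delta_zu+u_{hh}+(\alpha+1-d)h^{-1}u_h=0.$$

This equation is uniformly elliptic with bounded coefficients on $T_Q^*$. The supremum of a solution on a compact subset of the interior is therefore at most a constant times its $L^2$ norm ([13], Theorem 9.20). This proves (2.4). For (2.5), apply (2.4), and then apply Doob's $L^2$ inequality to the reversed martingale of sample means at each $(z,h)\in T_Q^*$. ∎

The proof of the next lemma adapts an argument of Culiuc and Treil ([14]).

**Lemma 2.3** For $f\in L^2(\mu)$, define $M_kf\ge0$ and $R_kf\ge0$ by

$$M_kf(y)^2=\int\varphi_{r_k}(y-z)\big(\Pi_{z,r_k}f(y)\big)^2dz,\qquad R_kf(y)^2=\int\varphi_{r_k}(y-z)\big(\Pi_{z,r_k}f(y)-f(y)\big)^2dz.$$

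Then $\int\sup_k(M_kf)^2d\mu\le C\int f^2d\mu$, and $R_kf\to0$ a.e.

**Proof.** Let $a_0,a_1,\dots$ be indicators of disjoint Borel sets, only finitely many of them nonempty. Put $\bar a_k=\sum_{j\ge k}a_j$ and $\mu_{k,z}(dy)=\varphi_{r_k}(y-z)\mu(dy)$. For $s\in[0,1]$, let $q^s_{k,z}$ attain

$$B_k(z)=\min_{q\in\mathcal P}\int\big((f-q)^2+s\bar a_kq^2\big)d\mu_{k,z}.$$

By Lemma 2.1, $\mu_{k,z}=\int\mu_{k+1,z+u}\,\nu(du)$ with $\nu=\nu_{r_{k+1},r_k}$. Thus

$$B_k(z)\ge s\int a_k(q^s_{k,z})^2d\mu_{k,z}+\int B_{k+1}(z+u)\,\nu(du).$$

Integrating in $z$ and summing over $k$, we obtain

$$s\sum_k\iint a_k(q^s_{k,z})^2d\mu_{k,z}\,dz\le\int B_0(z)\,dz\le\int f^2d\mu. \tag{2.6}$$

Take a basis $(p_i)$ of $\mathcal P$, orthonormal in $L^2(\mu_{k,z})$, that diagonalizes the form $\int\bar a_kq^2d\mu_{k,z}$. The eigenvalues $\lambda_i$ lie in $[0,1]$, and $q^s_{k,z}=\sum_i(1+s\lambda_i)^{-1}\langle f,p_i\rangle p_i$. Hence $q^s_{k,z}(y)\prod_i(1+s\lambda_i)$ is a polynomial in $s$ of degree less than $D$. Lagrange interpolation gives

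$$q^0_{k,z}(y)^2\le C\sum_{i=1}^Dq^{i/D}_{k,z}(y)^2.$$

Since $q^0_{k,z}=\Pi_{z,r_k}f$, (2.6) yields $\sum_k\int a_k(M_kf)^2d\mu\le C\int f^2d\mu$. Choose the $a_k$ to select the largest of $M_0f,\dots,M_jf$, and let $j\to\infty$. This proves the maximal inequality.

If $g$ is bounded and Lipschitz, comparison of $\Pi_{z,r_k}g$ with the constant $g(z)$ gives

$$\int(R_kg)^2d\mu\le C_g\int K(u)\min(1,r_k^2\|u\|^2)\,du.$$

This is summable in $k$ because $\alpha>d$, so $R_kg\to0$ a.e. Such $g$ are dense in $L^2(\mu)$, and $R_kf\le R_kg+M_k(f-g)+|f-g|$. The maximal inequality now gives $R_kf\to0$ a.e. ∎

**Lemma 2.4** Let $\omega_Q=\sup_{(z,h)\in T_Q}\|q_{z,h}-q_Q\|_Q$. Then $\sum_k\sum_{Q\in\mathcal D_k}\omega_Q^2<\infty$. Moreover, for a.e. $x$,

$$\kappa_k(x)\,\omega_{Q_k(x)}^2\to0\quad\text{and}\quad q_{Q_k(x)}(x)\to m(x). \tag{2.7}$$

In particular, $q_{x,h}(x)\to m(x)$ a.e. as $h\to0$.

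**Proof.** Let $\mathcal E(h)=c_0h^{-d}\int\|m-q_{z,h}\|_{z,h}^2dz$, so that $0\le\mathcal E(h)\le\int m^2d\mu$. By Lemma 2.1 and Pythagoras' theorem, for $h'<h$,

$$\mathcal E(h)-\mathcal E(h')=c_0h'^{-d}\iint\|q_{z+u,h'}-q_{z,h}\|^2_{z+u,h'}\,\nu_{h',h}(du)\,dz.$$

Thus $\mathcal E$ is nondecreasing. Take $h=8r_k$, average over $h'\in[r_k/2,4r_k]$, and use the lower bound on $\nu_{h',h}$. This gives

$$\sum_{Q\in\mathcal D_k}\mathrm{Av}_{z\in Q}\,\mathrm{Av}_{(z',h')\in T_Q^*}\|q_{z',h'}-q_{z,8r_k}\|_Q^2\le C\big(\mathcal E(8r_k)-\mathcal E(r_k/2)\big). \tag{2.8}$$

For any fixed $q\in\mathcal P$, the normal equations and (2.2) give

$$\Big\|\int K_{z',h'}(m-q)e_Q\,d\mu\Big\|\asymp\|q_{z',h'}-q\|_Q\quad\text{on }T_Q^*.$$

By (2.4) and the triangle inequality, $\omega_Q^2\le C\,\mathrm{Av}_{T_Q^*}\|q_{z',h'}-q\|_Q^2$. Take $q=q_{z,8r_k}$ and average over $z\in Q$. The right side of (2.8) is summable in $k$, so the first assertion follows.

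By (2.3), $\int\sum_k\kappa_k(x)\omega^2_{Q_k(x)}\mu(dx)<\infty$, which gives the first limit in (2.7). For $Q=Q_k(x)$, compare $q_Q(x)$ with $q_{z,r_k}(x)$ by (2.3) and average over $z\in Q$. We get

$$|q_Q(x)-m(x)|\le CR_km(x)+\kappa_k(x)^{1/2}\omega_Q,$$

and Lemma 2.3 gives the second limit. The last assertion follows from (2.3) and (2.7). ∎

With $\varepsilon$ as in (1.7), put

$$N_k=\max\big((k+1)^{1+\varepsilon}r_k^{-d},\ r_k^{2-\alpha}\big).$$

This sequence grows at least geometrically, so $\sum_{k\ge j}N_k^{-1}\le CN_j^{-1}$.

**Lemma 2.5** Let $F$ be a nonempty compact set on which $\sum_k\kappa_k/N_k$ is bounded. Then

$$\sum_k\frac1{N_k}\sum_{Q\in\mathcal D_k,\ Q\cap F\ne\emptyset}EK_Q(X)^2\psi_Q(X)(Y-q_Q(X))^2<\infty, \tag{2.9}$$

and, for every $x\in F$,

$$\sum_k\frac1{N_k}\int K_{Q_k(x)}^2\psi_{Q_k(x)}^2\,d\mu<\infty. \tag{2.10}$$

**Proof.** Here constants may also depend on $F$, $\mu$ and $\varepsilon$. Let $y^*$ be a Borel choice of a point of $F$ nearest to $y$, and put $\varrho(y)=\|y-y^*\|$.

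Let $Q\in\mathcal D_k$ meet $F$. Then $K_Q\ge cr_k^\alpha K_{0,1}$, so $G_Q\ge cr_k^\alpha I$. We claim that

$$K_Q(y)\psi_Q(y)\le C\big(1+\kappa_k(y^*)+r_k^{-\alpha}K_Q(y)\varrho(y)^2\big). \tag{2.11}$$

Outside a large fixed ball, the left side is at most $C\|y\|^{2\ell-\alpha}\le C$. Inside that ball $v$ is Lipschitz, so

$$\psi_Q(y)\le2\psi_Q(y^*)+Cr_k^{-\alpha}\varrho(y)^2.$$

Since $\varrho(y)\le\|y-z_Q\|+\sqrt d\,r_k$, we have $K_Q(y)\le CK_Q(y^*)$. By (2.1), $G_Q\ge cK_Q(y^*)G_{Q_k(y^*)}$, so $K_Q(y^*)\psi_Q(y^*)\le C\kappa_k(y^*)$. This proves (2.11).

The same bound on $\varrho$ gives $K_Q\le C(1+\varrho/r_k)^{-\alpha}$. As $N_k\ge r_k^{2-\alpha}$, it follows that $K_Q\psi_Q/N_k\le Cb_k$, where

$$b_k(y)=\frac{1+\kappa_k(y^*)}{N_k}+\frac{(\varrho(y)/r_k)^2}{(1+\varrho(y)/r_k)^{\alpha}}.$$

Because $y^*\in F$ and $\alpha>2$, we have $\sum_kb_k(y)\le C$ for all $y$.

For each $z\in Q$,

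$$\int b_kK_Qq_Q^2\,d\mu\le2\int b_kK_Qq_{z,r_k}^2\,d\mu+C\omega_Q^2.$$

Average this over $z\in Q$, and use $\sum_{Q\in\mathcal D_k}K_Q\le C$ for the terms containing $Y^2$. The sum in (2.9) is then at most

$$C\,EY^2+C\sum_k\int b_k(M_km)^2d\mu+C\sum_k\sum_{Q\in\mathcal D_k}\omega_Q^2.$$

This is finite by Lemmas 2.3 and 2.4.

For (2.10), fix $x\in F$ and put

$$A_k=\int\frac{v(y)v(y)^T}{(r_k^2+\|y-x\|^2)^{\alpha/2}}\,\mu(dy),\qquad g_k(y)=\frac{v(y)^TA_k^{-1}v(y)}{(r_k^2+\|y-x\|^2)^{\alpha/2}}.$$

Then $g_k\asymp K_{Q_k(x)}\psi_{Q_k(x)}$, $\int g_kd\mu=D$, and $A_k\le A_{k+1}\le2^\alpha A_k$. The function $g_0$ is bounded. If $r_j\le\|y-x\|$, then $g_k(y)\le Cg_j(y)$ for all $k\ge j$. Using this with the first such $j$, we get

$$\sum_k\frac{g_k(y)^2}{N_k}\le C+C\sum_k\frac{g_k(y)^2}{N_k}I(\|y-x\|<2r_k). \tag{2.12}$$

For $\|y-x\|<2r_k$, write

$$v(y)^TA_k^{-1}v(y)=v(y)^TA_k^{-1}v(x)+v(y)^TA_k^{-1}(v(y)-v(x)).$$

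Schwarz's inequality, applied to each term, gives

$$g_k(y)^2\le C\kappa_k(x)g_k(y)+Cr_k^{2-2\alpha}\|A_k^{-1}v(y)\|^2.$$

Also $r_k^{-\alpha}\int_{\|y-x\|<2r_k}vv^Td\mu\le C(A_{k+1}-A_k)$. Hence the integral of the $k$th term on the right of (2.12) is at most

$$C\kappa_k(x)/N_k+C\operatorname{tr}\big(A_k^{-1}(A_{k+1}-A_k)A_k^{-1}\big).$$

The first terms are summable since $x\in F$. For the second terms, the matrix $H=A_k^{-1/2}(A_{k+1}-A_k)A_k^{-1/2}$ satisfies $I\le I+H\le2^\alpha I$. Therefore

$$A_k^{-1}-A_{k+1}^{-1}=A_k^{-1/2}H(I+H)^{-1}A_k^{-1/2}\ge2^{-\alpha}A_k^{-1}(A_{k+1}-A_k)A_k^{-1}.$$

The traces thus have sum at most $2^\alpha\operatorname{tr}A_0^{-1}$, which proves (2.10). ∎

The last two lemmas supply the examples. Call a random pair *simple* if it takes finitely many values and its second component is a function of its first. Call a set *determining* if no nonzero polynomial of degree at most $\ell$ vanishes on it.

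For a finite set $\mathcal N$ of integers and $A>1$, let $\mathcal B(\mathcal N,A)$ be the event that, for some $n\in\mathcal N$, the set $\{X_1,\dots,X_n\}$ is determining and $|m_n(X)|>A$. Call a pair *$A$-bad* if, under its law, $P(\mathcal B(\mathcal N,A))>1-1/A$ for some finite $\mathcal N\subset(A,\infty)$.

**Lemma 2.6** Let $d=3$, and let $h$ be as in Theorem 1.2. Given a simple pair $(X,Y)$, $A>1$ and $\epsilon>0$, there is an independent simple pair $(U,V)$ with $\|U\|\le\epsilon$ and $|V|\le\epsilon$ such that $(X+U,Y+V)$ is $A$-bad.

**Proof.** *Parameters.* Put $\theta=\epsilon/\ell$, and choose $\Lambda\ge1$ with $\theta\Lambda/2>A+\max|Y|+\epsilon+1$. Choose $\delta\in(0,1/2)$ with $C_1\Lambda^\ell\sqrt\delta\le1/2$, where $C_1=C_1(\ell,\alpha)$ is the constant in (2.15) below. Choose $J$ with $(1-\delta)^J<1/(2A)$.

The remaining parameters depend on an integer $t\to\infty$. The symbols $O$ and $o$ refer to this limit, and may depend on everything fixed so far.

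Since (1.8) fails, the exponent $\gamma$ of regular variation is positive. Put $n_j=Nt^j$ and $a_j=h(n_j)$ for $1\le j\le J$. For fixed $t$ and $N\to\infty$, we have $a_{j+1}/a_j\to t^{-\gamma}$, and the ratio of $n_Ja_1^\alpha/a_J^2$ to $Nh(N)^{\alpha-2}$ stays bounded. We may therefore choose $N=N(t)\ge t$ so that

$$a_{j+1}/a_j\to0\quad(j<J),\qquad n_Ja_1^\alpha/a_J^2\to0. \tag{2.13}$$

Put

$$\rho_j=\sqrt t/n_j,\qquad L_j=\rho_j^{-1/2},\qquad \eta=a_J/\sqrt{n_J},\qquad w_j=\eta a_j/a_1.$$

Then $\rho_j\to0$, $w_j\le\eta$ and $L_j\eta=o(a_J)$.

*Construction.* Let the digits $\sigma_1,\dots,\sigma_J$ equal $\ell+1$ with probability $\delta$, and otherwise be uniform on $\{0,\dots,\ell\}$. Put $\xi_j=I(\sigma_j=\ell+1)$. Let $\zeta$, $\sigma'$ and $b$ be uniform on $\{0,\dots,\ell\}$, $\{-\ell-1,\dots,-1\}$ and $\{1,\dots,\ell\}$ respectively. The digits and these three variables are independent.

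Set $V=\theta\zeta$. With probability $1-\sum_g\rho_g$, let $U$ be the *ordinary* point

$$U=\Big(\sum_{i\le J}a_i\sigma_i,\ \ \eta\zeta,\ \ \sum_{i\le J}w_i\xi_i\Big).$$

With probability $\rho_g$, for $1\le g\le J$, let $U$ be the *rare* point of generation $g$,

$$U=\Big(\sum_{i<g}a_i\sigma_i+a_g\sigma',\ \ \eta(\zeta+\Lambda L_gb),\ \ \sum_{i<g}w_i\xi_i+w_gL_gb\Big).$$

The digit string of this rare point is $(\sigma_1,\dots,\sigma_{g-1},\sigma')$. For large $t$, the first coordinate of $U$ determines the digit string, and the other two then determine $\zeta$. So $(U,V)$ is simple, and $\max\|U\|\to0$.

Fix a value $(x_0,y_0)$ of $(X,Y)$, and an ordinary point with labels $\sigma_1^*,\dots,\sigma_J^*,\zeta^*$ such that $\sigma_j^*=\ell+1$ for some $j$. Let $x$ be the corresponding value of $X+U$. The number of such choices does not depend on $t$, and their total probability tends to $1-(1-\delta)^J$. It is therefore enough to show that, with probability tending to one, a sample of size $n_j$ from $(X+U,Y+V)$ is determining and gives $|m_{n_j}(x)|>A$.

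*A linear function with small loss.* Give the point $x_0+(u_1,u_2,u_3)$ the affine coordinates

$$S=\frac{u_1-\sum_{i<j}a_i\sigma_i^*}{a_j},\qquad Z=\frac{u_3-\sum_{i<j}w_i\xi_i^*}{w_j},\qquad W=\frac{u_2}\eta-\Lambda Z.$$

Put $q^*=y_0+\theta W$. Let $\mathcal L(q)$ be the criterion (1.1) at $x$, divided by $n_j$. Call a design point *related* if it comes from $x_0$ and its digit string begins with $\sigma_1^*,\dots,\sigma_{j-1}^*$. The number

$$\pi=P(X=x_0,\ \sigma_i=\sigma_i^*\text{ for all }i<j)$$

is positive and does not depend on $t$.

For $g>j$ we have $n_j\rho_g\le t^{-1/2}$. With probability tending to one, the sample therefore contains no rare point of generation greater than $j$. The other points contribute to $\mathcal L(q^*)$ as follows.

1. A related ordinary point has residual $\theta\Lambda Z$, where $Z=\xi_j+o(1)$. These points contribute at most $\pi\delta\theta^2\Lambda^2+o_P(1)$.

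2. A related rare point of generation $j$ has $(S,W,Z)=(\sigma',\zeta,L_jb)$. Its residual is zero.

3. Any other point coming from $x_0$ has a digit string that first differs from that of $x$ at some $i<j$. Its distance from $x$ is at least $a_i/2$, so its weight is $O((a_j/a_i)^\alpha)$. Its residual is $O(a_i/a_j)$ if it is ordinary, and $O(L_ga_i/a_j)$ if it is rare of generation $g$. Since $\rho_gL_g^2=1$, the expected contribution for each $i$ is $O((a_j/a_i)^{\alpha-2})=o(1)$.

4. A point coming from another value of $X$ has weight $O(a_j^\alpha)$ and residual $O(1/w_j)$. These points contribute $O(n_Ja_1^\alpha/a_J^2)$, which is $o(1)$ by (2.13).

Put $\tau=\theta\Lambda\sqrt\delta$ and $\Delta=\hat q-q^*$. By Pythagoras' theorem, with probability tending to one,

$$\frac1{n_j}\sum_{i\le n_j}K_{x,a_j}(X_i)\Delta(X_i)^2\le\mathcal L(q^*)\le2\pi\tau^2. \tag{2.14}$$

*The fit is close to this function at $x$.* For large $t$, the points in cases 1 and 2 lie within $(2\ell+3)a_j$ of $x$, so their weights are at least $c$. The frequency bounds below hold with probability tending to one.

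For each value of $(\sigma_j,\zeta)$ in $\{0,\dots,\ell\}^2$, the related ordinary points with that value have sample frequency at least $c\pi$. By (2.14), one of them has $|\Delta|\le C\tau$. Its coordinates are $(S,W,Z)=(\sigma_j,\zeta,0)+o(1)$.

Since $n_j\rho_j\to\infty$, each related rare point of generation $j$ has sample frequency at least $c\pi\rho_j$. Hence $|\Delta|\le C\tau L_j$ at each of them.

In the variables $(S,W,Z/L_j)$, these selected points converge to a fixed set. That set contains an $(\ell+1)\times(\ell+1)$ grid in each of the planes $Z/L_j=0,\dots,\ell$, so it is determining. For large $t$ the sample is thus determining, and the coefficients of $\Delta$ in these variables are at most $C\tau L_j$ in absolute value. Consequently

$$\Delta=\Delta_0(S,W)+Z\,\Delta_1(S,W,Z/L_j),$$

where the coefficients of $\Delta_1$ are bounded by $C\tau$. It follows that $|\Delta_0|\le C\tau$ at the selected ordinary points. So the coefficients of $\Delta_0$ are also bounded by $C\tau$.

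At $x$ we have $(S,W,Z)=(\ell+1,\zeta^*-\Lambda,1)+o(1)$. Therefore

$$|\Delta(x)|\le C_1\Lambda^\ell\tau\le\theta\Lambda/2. \tag{2.15}$$

Since $q^*(x)=y_0+\theta\zeta^*-\theta\Lambda+o(1)$, the choice of $\Lambda$ gives $|m_{n_j}(x)|>A$. ∎

**Lemma 2.7** Let $d=1$ and assume (1.3). Given a simple pair $(X,Y)$, $A>1$, $\epsilon>0$ and $1\le p<2$, there is an independent simple pair $(U,V)$ with $|U|\le\epsilon$ and $(E|V|^p)^{1/p}\le\epsilon$ such that $(X+U,Y+V)$ is $A$-bad.

**Proof.** Let $B>0$ and $L>2\ell$. Let $\xi$ equal $L$ with probability $L^{-2\ell}$, and otherwise be uniform on $\{0,\dots,\ell\}$. Put $U=h(n)\xi/L$ and $V=BL^\ell I(\xi=L)$.

Fix a value $(x_0,y_0)$ of $(X,Y)$, and let $x=x_0+h(n)i/L$ with $i\in\{0,\dots,\ell\}$. Write the normal equations of (1.1), divided by $n$, in the variable $L(\cdot-x_0)/h(n)$. Let $n\to\infty$ with $B$ and $L$ fixed. The other values of $X$ contribute $O(h(n)^{\alpha-2\ell})=o(1)$.

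Hence $m_n(x)$ converges in probability to the fitted value at $i$ of a nondegenerate weighted least squares problem. Its nodes are $j\in\{0,\dots,\ell,L\}$, its data are $y_0+BL^\ell I(j=L)$, and its weights are $W_j=P(\xi=j)K((j-i)/L)$.

Let $s_j$ be the residuals of this problem. The vector $(W_js_j)$ annihilates all polynomials of degree at most $\ell$. It is therefore proportional to the vector of divided difference coefficients $c_j=\prod_{k\ne j}(j-k)^{-1}$, the product being over the nodes. Also $\sum_jc_js_j=c_LBL^\ell$. Thus

$$s_i=\frac{c_i}{W_i}\cdot\frac{c_LBL^\ell}{\sum_jc_j^2/W_j}.$$

For $j\le\ell$ we have $|c_j|\asymp L^{-1}$ and $W_j\asymp1$, while $c_L\asymp L^{-\ell-1}$ and $W_L\asymp L^{-2\ell}$. So $|s_i|\ge cB$, with $c$ independent of $L$.

Choose $B$ with $cB>A+\max|Y|$. Next choose $L$ so large that $L^{-2\ell}<1/(2A)$ and $E|V|^p=B^pL^{\ell(p-2)}\le\epsilon^p$. Finally take $n$ large and $\mathcal N=\{n\}$. ∎

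With these lemmas in hand, we turn to the theorems.

**Proof of Theorem 1.1.** For large $n$, choose $k=k(n)$ with $r_k\le h(n)\le2r_k$. Then $k(n)\to\infty$. By (1.7), eventually $\log n\ge d\log(1/h)$. Hence (1.7) and (1.8) give $n\ge c_2N_{k(n)}$ for large $n$, where $c_2>0$ depends on the bandwidth sequence.

By (2.3), the integral of $\kappa_k$ over a fixed ball is $O(r_k^{-d})$, so $\sum_k\kappa_k/N_k<\infty$ a.e. By inner regularity, almost all of the support of $\mu$ is covered by countably many compact subsets $F$ of the kind in Lemma 2.5. Fix one of them.

For $Q\in\mathcal D_k$, let $S_Q$ and $\Gamma_Q$ be the double supremum of the norm in (2.5), with $N=c_2N_k$, for

$$\phi=(Y-q_Q(X))e_Q(X)\quad\text{and}\quad\phi=e_Q(X)e_Q(X)^T$$

respectively. The matrix is given its Frobenius norm. By (2.3), (2.5) and (2.9),

$$\int_FE\sum_k\kappa_k(x)S_{Q_k(x)}^2\,\mu(dx)<\infty.$$

By (2.5) and (2.10), $E\sum_k\Gamma^2_{Q_k(x)}<\infty$ for every $x\in F$. Hence

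$$\kappa_k(x)S_{Q_k(x)}^2\to0\quad\text{and}\quad\Gamma_{Q_k(x)}\to0\qquad\text{a.s. for a.e. }x\in F. \tag{2.16}$$

Let $k=k(n)$ and $Q=Q_k(x)$. By (2.2) and (2.16), the matrix

$$\hat G=\frac1n\sum_{i=1}^nK_{x,h}(X_i)e_Q(X_i)e_Q(X_i)^T$$

is eventually at least $cI$. All minimizers of (1.1) then agree on the support of $\mu$, and

$$m_n(x)-q_Q(x)=e_Q(x)^T\hat G^{-1}\,\frac1n\sum_{i=1}^nK_{x,h}(X_i)(Y_i-q_Q(X_i))e_Q(X_i).$$

The last average has expectation $\int K_{x,h}(q_{x,h}-q_Q)e_Q\,d\mu$, whose norm is at most $C\omega_Q$. Therefore

$$|m_n(x)-q_Q(x)|\le C\kappa_k(x)^{1/2}(\omega_Q+S_Q).$$

Now (1.4) follows from (2.7) and (2.16). ∎

**Proof of Theorems 1.2 and 1.3.** If the design lies in a coordinate subspace, then (1.1) at points of that subspace reduces to the problem in the lower dimension. So we may take $d=3$ for Theorem 1.2 and $d=1$ for Theorem 1.3.

The event $\mathcal B(\mathcal N,A)$ is an open condition on $X$ and finitely many observations, since $K$ is positive and continuous. By the portmanteau theorem, its probability is lower semicontinuous in the law of $(X,Y)$. Hence every pair sufficiently close in $L^1$ to an $A$-bad pair is $A$-bad.

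Start from $(X^0,Y^0)=(0,0)$. For $s\ge1$, obtain $(X^s,Y^s)=(X^{s-1}+U_s,Y^{s-1}+V_s)$ from Lemma 2.6 or Lemma 2.7, with $A=2^s$ and $\epsilon=\epsilon_s$. In Lemma 2.7 use $p=2-1/s$. Take $\epsilon_1=1$, and choose $\epsilon_{s+1}\le\epsilon_s/2$ so small that:

- distinct values of $X^s$ are more than $6\epsilon_{s+1}$ apart;
- every pair within $L^1$ distance $4\epsilon_{s+1}$ of $(X^s,Y^s)$ is $2^s$-bad.

The first condition ensures that the next pair is again simple.

The pairs converge to a limit $(X,Y)$ with $X$ bounded, and this limit is $2^s$-bad for every $s$. By the Borel-Cantelli lemma, $\limsup_n|m_n(X)|=\infty$ a.s. Fubini's theorem gives (1.9).

By the separation condition, $X^s$ is a locally constant function of $X$ on the support of $\mu$, and hence so is $Y^s$. Thus $Y=m(X)$. In Theorem 1.2 the convergence of $Y^s$ is uniform, so $m$ is continuous on the support and has a bounded continuous extension. In Theorem 1.3, $\sum_s(E|V_s|^p)^{1/p}<\infty$ for every $p\in[1,2)$, which gives the stated moments. ∎

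**Proof of Corollary 1.4.** Part (i) follows directly from Theorems 1.1-1.3.

Put $\beta=dp/(p-1)$ in part (ii) and $\beta=d$ in part (iii). The bandwidth condition in (1.5), respectively (1.6), implies both (1.7) and $nh^\beta\to\infty$. If $\alpha-2\le\beta$, then (1.8) holds, and Theorem 1.1 applies whenever $EY^2<\infty$.

If $\alpha-2>\beta$, take $h=n^{-\gamma}$ with $1/(\alpha-2)<\gamma<1/\beta$. This bandwidth satisfies the condition in (1.5), respectively (1.6), and Theorem 1.2 gives a counterexample with bounded $Y$. If $p<2$ in part (ii), Theorem 1.3 gives a counterexample for every admissible bandwidth. ∎

## 3. Acknowledgements

The parameter argument in Lemma 2.3 is due to Culiuc and Treil ([14]), who credit the idea to Nazarov. A dyadic matrix-weighted maximal inequality of this kind appears in Petermichl, Pott and Reguera ([15]). The use of the distance to $F$ in Lemma 2.5 is modeled on the Marcinkiewicz integral ([16], Chapter I). The passage from Lemmas 2.6 and 2.7 to a single distribution is the classical gliding hump method.
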